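\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sn}{\overline{\mathbf{S}}_{n,n}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Some optimal approximation results for the integrated two-sample
Kolmogorov--Smirnov statistic with equal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how closely the integrated two-sample Kolmogorov--Smirnov statistic can be
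approximated, for two samples of the same size $n$ from the same continuous law. The
known coupling with its limit has almost sure error $O(n^{-1/2}\log n)$. We prove that
the best error in probability, over all couplings, is
$n^{-3/2}(\log n)^{\log 4-1+o(1)}$, and that the best probability of success has a
Gaussian profile in the critical window. We also approximate the distribution function
of the statistic on compact subintervals of $(0,\infty)$. There, the smallest $L^2$ error
attainable by a sequence of functions with uniformly bounded second derivatives is
asymptotic to an explicit positive constant times $n^{-5/4}$. Both results come from a
representation of the law of the statistic by divisor sums.
\\
\textbf{Key words:} Integrated empirical process; Two-sample problem; Optimal coupling;
Lower bounds; Local limit theorem; Divisor sums.
\\
\textbf{AMS Classifications:} primary: 62G30; 62E20; secondary: 60G50; 11N37.
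\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent random variables [r.v.'s] with
a common continuous distribution function [d.f.] $F$. We thus work throughout under the
null hypothesis of the two-sample problem. Write $\mathbb F_n$ and $\mathbb G_n$ for the
empirical d.f.'s of the first $n$ terms of the two sequences, and
$$
\overline{\mathbb F}_n(t):=\int_{-\infty}^t\mathbb F_n\,d\mathbb F_n,\qquad
\overline{\mathbb G}_n(t):=\int_{-\infty}^t\mathbb G_n\,d\mathbb G_n
$$
for the \emph{integrated empirical d.f.'s}. The \emph{integrated two-sample
Kolmogorov--Smirnov statistic} is
$$
\Sn:=\sqrt{n/2}\;\sup_{t\in\mathbb R}
\big|\overline{\mathbb F}_n(t)-\overline{\mathbb G}_n(t)\big|.
$$
It converges in law to $\sup_{0\le u\le1}u|\mathbb B(u)|$, where $\mathbb B$ is a
Brownian bridge. We denote the d.f.'s of the statistic and of its limit by $H_n$ and
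$H$, and we set
$$
N:=2n,\qquad M_n:=N^{3/2}\,\Sn,\qquad \theta:=\log4-1=0.386\ldots
$$
If $i$ observations of the first sample and $j$ of the second are at most $t$, then
\begin{equation}\label{product}
\overline{\mathbb F}_n(t)-\overline{\mathbb G}_n(t)
=\frac{i(i+1)-j(j+1)}{2n^2}=\frac{(i-j)(i+j+1)}{2n^2}.
\end{equation}
Hence $M_n$ is the product of an integer of order $\sqrt n$ and an integer of order $n$.
This factorization is the source of our lower bounds.

Two-sample tests of this kind were studied by Henze and Nikitin \cite{HN}. Using the
construction of Koml\'os, Major and Tusn\'ady \cite{KMT}, Alvarez-Andrade, Bouzebda and
Lachal \cite{ABL} coupled $\Sn$ with its limit at the rate $n^{-1/2}\log n$. They
treated $p$-fold integrated processes in \cite{ABL2}. For the classical Smirnov
statistic with equal sample sizes, the values lie in a lattice of mesh $N^{-1/2}$, so
that neither a coupling with the limit nor a smooth approximation of the d.f. can do
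better than this order; see \cite{WD} for its finite-sample behavior. The law of $\Sn$
is a crossing probability for a curved boundary. Keener \cite{Ke} obtained corrections
of order $n^{-1/2}$ in problems of that type. Elton \cite{El} found a finer lattice
correction in an optimal stopping problem, and observed numerically some oscillations
beyond it.

Our aim is to find how far the approximation of $\Sn$ in \cite{ABL} can be improved. We
first write $H_n$ as a smooth function plus a weighted sum of the kind met in
Dirichlet's divisor problem, with a remainder $O(n^{-7/4})$ on compact subintervals of
$(0,\infty)$ (Theorem~\ref{rep}). A local limit theorem follows (Corollary~\ref{llt}).

Second, we determine the best coupling of $\Sn$ with its limit in probability
(Theorem~\ref{coupling}). Its error is $n^{-3/2}(\log n)^{\theta+o(1)}$. The obstruction
is that a product of two integers has atypically many prime factors. This observation
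is due to Erd\H os \cite{Er}, in the multiplication table problem; see also \cite{Fo}.
For the same reason, the exponent $\theta$ governs the ordinary divisor function in
almost all short intervals \cite{MRT,Su}.

Third, we find the smallest $L^2$ error of a smooth approximation of $H_n$ on a compact
subinterval of $(0,\infty)$ (Theorem~\ref{smooth}). It has order $n^{-5/4}$, and we
compute the constant.

These three groups of results are stated in Sections~\ref{s2}, \ref{s3} and \ref{s4}.
All proofs are gathered in Section~\ref{s5}.

\section{Local behavior of the statistic}\label{s2}

We begin with some notation. Given $x>0$, kill a standard Wiener process $\mathbb W$ at
the first time $t<1$ at which $|\mathbb W(t)|=x/(1-t)$. Let $\Psi_0(t,z)$ be the
transition density of the killed process from $(0,0)$ to $(t,z)$, and $\Psi_1(t,z)$ its
transition density from $(t,z)$ to $(1,0)$. Their slopes at the boundary are
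$$
\varphi_i(t):=-\partial_z\Psi_i\big(t,x/(1-t)\big),\qquad 0<t<1,\quad i=0,1.
$$
They are positive by Hopf's lemma. Define
$$
w(x,z):=2\sqrt{2\pi}\,\varphi_0(1-x/z)\,\varphi_1(1-x/z)\quad\text{for } z>x,
\qquad w(x,z):=0\quad\text{for } z\le x.
$$
Let $\psi(u):=u-\lfloor u\rfloor-1/2$. From now on, $J=[x_1,x_2]$ with
$0<x_1<x_2<\infty$.

\begin{theorem}\label{rep}
There are constants $C,c>0$, depending on $J$, with the following property. For all
large $n$, there are Lipschitz functions $w_{n,d}\ge0$ on $J$, $d\ge1$, which vanish
unless $c\sqrt N\le d\le N$, and a primitive $G_n$ of $\sum_d w_{n,d}/(2d)$, such that,
uniformly in $x\in J$,
\begin{equation}\label{rep1}
H_n(x)=G_n(x)-\frac1{N^{3/2}}\sum_{d\ge1}w_{n,d}(x)\,
\psi\!\left(\frac{N^{3/2}x}{2d}+\frac{d-1}2\right)+O(N^{-7/4})
\end{equation}
and, the derivative being taken almost everywhere,
\begin{equation}\label{rep2}
w_{n,d}(x)+|w_{n,d}'(x)|\le Ce^{-cd^2/N},\qquad
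\big|w_{n,d}(x)-w(x,d/\sqrt N)\big|\le CN^{-1/4}e^{-cd^2/N}.
\end{equation}
In particular, $G_n''$ is bounded on $J$ uniformly in $n$.
\end{theorem}

The $d$-th term in (\ref{rep1}) jumps when $N^{3/2}x$ belongs to
$$
\A_d:=\{dm:\ m\in\mathbb Z,\ m+d\text{ odd}\}=d(d+1)+2d\,\mathbb Z .
$$

\begin{corollary}\label{llt}
For each $\varepsilon>0$, uniformly over the integers $r$ with $x=rN^{-3/2}\in J$,
\begin{equation}\label{llt1}
\PP\{M_n=r\}=N^{-3/2}\sum_{d:\ r\in\A_d}w(x,d/\sqrt N)+O(N^{-7/4+\varepsilon}).
\end{equation}
Moreover, $H$ has on $(0,\infty)$ the continuous density
$H'(x)=\int_0^\infty w(x,z)\,dz/(2z)$.
\end{corollary}

\section{Coupling with the limit}\label{s3}

For independent Brownian bridges $\mathbb B^1_n$ and $\mathbb B^2_n$, put
$\mathbb B^*_{n,n}(t):=F(t)\big(\mathbb B^1_n(F(t))-\mathbb B^2_n(F(t))\big)/\sqrt2$.
Then $\sup_t|\mathbb B^*_{n,n}(t)|$ has d.f. $H$. The following statement is contained
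in Corollary~3.2 of \cite{ABL}.

\begin{theo}\label{A}
The samples and the bridges can be constructed on one probability space in such a way
that $\Sn-\sup_t|\mathbb B^*_{n,n}(t)|=O(n^{-1/2}\log n)$ almost surely.
\end{theo}

For $\delta>0$, let $\mathcal C_n(\delta)$ be the supremum of $\PP\{|\Sn-Z|\le\delta\}$
over all couplings of $\Sn$ with a r.v. $Z$ having d.f. $H$. Let $\Phi$ be the standard
normal d.f.

\begin{theorem}\label{coupling}
For every $\lambda\in\mathbb R$,
$$
\lim_{n\to\infty}\mathcal C_n\!\left(N^{-3/2}(\log N)^{\theta}\,
2^{\lambda\sqrt{2\log\log N}}\right)=\Phi(\lambda).
$$
\end{theorem}

This describes all the rates that are attainable in probability.

\begin{corollary}\label{rates}
Let $(\delta_n)$ be a positive sequence. The samples and the bridges can be constructed
in such a way that $\Sn-\sup_t|\mathbb B^*_{n,n}(t)|=O_{\PP}(\delta_n)$ if and only if
\begin{equation}\label{crit}
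\frac{\log\big(n^{3/2}(\log n)^{-\theta}\delta_n\big)}{\sqrt{\log\log n}}
\longrightarrow+\infty .
\end{equation}
Thus $n^{-3/2}(\log n)^{\theta+\varepsilon}$ is attainable in probability for each
$\varepsilon>0$, whereas $n^{-3/2}(\log n)^{\theta}$ is not.
\end{corollary}

\begin{remark}\rm
Condition (\ref{crit}) is therefore necessary for any almost sure rate in
Theorem~\ref{A}. We do not determine the best almost sure rate. Our couplings bring the
two suprema together, and no claim is made about the distance between the underlying
processes.
\end{remark}

\section{Smooth approximation of the null distribution}\label{s4}

A coupling in probability may discard an event of small probability, while an
approximation of the d.f. may not. The second problem has a different answer. Set
$$
W_\pm(x,z):=\sum_{g\ge1}\frac{(\pm1)^g}{g}\,w(x,gz),\qquad
\Sigma_J^2:=\frac1{84\,\zeta(3)}\int_J\int_0^\infty\big(4W_+^2+3W_-^2\big)\,dz\,dx .
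$$
The proof will show that $\Sigma_J$ is finite. It is positive because $W_+\ge w$. We
write $\|\cdot\|$ for the norm of $L^2(J)$.

\begin{theorem}\label{smooth}
The functions $G_n$ of Theorem~\ref{rep} satisfy $N^{5/4}\|H_n-G_n\|\to\Sigma_J$.
If $\widetilde G_n$ are any functions on $J$ with absolutely continuous derivatives and
$\|\widetilde G_n''\|=o(N^{3/4})$, then
$$
\liminf_{n\to\infty}N^{5/4}\|H_n-\widetilde G_n\|\ge\Sigma_J .
$$
\end{theorem}

In particular, no finite expansion of $H_n$ in nonpositive powers of $n$ with $C^2$
coefficients has a remainder $o(n^{-5/4})$ uniformly on an interval. The optimal $G_n$ is
built from the finite-sample law, and we do not give it in closed form. In the uniform
norm we obtain the following bound.

\begin{corollary}\label{unif}
We have $\sup_J|H_n-G_n|=O(n^{-15/14})$. If the exponent pair conjecture holds, the
bound is $O(n^{-5/4+\varepsilon})$ for every $\varepsilon>0$.
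\end{corollary}

\section{Mathematical developments}\label{s5}

\subsection{Reduction to a random walk bridge}

Let $S$ be a simple symmetric random walk. It starts from $0$ at time $0$, except under
$\PP_{k,y}$ and $\EE_{k,y}$, where it starts from $y$ at time $k$. Let $T_d$ be the first
time at which $|S|=d$, and let $\QQ:=\PP\{\,\cdot\mid S_N=0\}$. Reading the pooled sample
in decreasing order, we see from (\ref{product}) that $M_n$ has the law of
$\max_{k\le N}(N+1-k)|S_k|$ under $\QQ$.

Let $x\in[x_1/2,2x_2]$, and put
$$
h:=N^{-1/2},\quad r:=xh^{-3},\quad t_d=t_d(r):=N+1-\frac rd,\quad
d_0:=\Big\lfloor\frac{x_1}{8h}\Big\rfloor,\quad \D:=\{2d_0+1,\dots,N\}.
$$
Since $t_d<0$ for $d\le2d_0$, we have
\begin{equation}\label{bridge}
H_n(x)=\QQ\{T_d\ge t_d\text{ for all }d\in\D\}.
\end{equation}
Note that $t_d\le N+1-x\sqrt N$ on $\D$, and that $t_{d+1}-t_d\sim r/d^2$.

In what follows, $n$ is large and the estimates are uniform in $x$. Products over levels
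run over $\D$. The constants $C,c>0$ may change from line to line, and
$\gamma(z):=e^{-cz^2}$. The symbol $O^*$ allows an additional factor $(1+z)^C$, where
$z$ is specified in each statement. Such a factor is absorbed by $\gamma(z)$.

Let $\Gamma_t$ be the centered normal density of variance $t$, with $\Gamma_t:=0$ for
$t\le0$. Let $\p(k,y):=\PP\{S_k=y\}$. The probability that $S$ first visits $m\ge1$ at
time $k$ is $\q(k,m)=(m/k)\p(k,m)$. For $k\ge1$ and $k\equiv y\pmod 2$, Stirling's formula
gives
\begin{equation}\label{lclt}
|\p(k,y)-2\Gamma_k(y)|\le Ck^{-3/2}e^{-cy^2/k}.
\end{equation}
Consequently $\p(N,0)\asymp h$, and
\begin{equation}\label{kern}
\p(k,m)\le C/m,\qquad \q(k,m)\le Cmk^{-3/2}e^{-cm^2/k}\le Cm^{-2}e^{-cm^2/k}.
\end{equation}
The identity
$$
\q(k+2,m)-\q(k,m)=\frac{m^2-3k-4}{k(k+1)}\,\q(k+2,m)
$$
shows that this difference is $O(m^{-4})$. By reflection,
$\nu(k):=\PP\{T_{d_0}=k\}$ equals $2\sum_{i\ge0}(-1)^i\q(k,(2i+1)d_0)$. Hence, for all $k$,
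\begin{equation}\label{nu}
|\nu(k+2)-\nu(k)|\le Ch^4 .
\end{equation}
Finally, Hoeffding's maximal inequality disposes of high levels:
\begin{equation}\label{high}
\QQ\{T_d\le2N\}\le Ch^{-1}e^{-z^2/4}\le Ch^{20}\gamma(z)\qquad\text{if } z=dh>\log N.
\end{equation}

\subsection{Contacts with the boundary}

\begin{lemma}\label{escape}
Let $d\in\D$, $z=dh\le\log N$, $K=O(\log N)$ and $|k-t_d|\le K$. Under $\PP_{k,d}$, the
probability of reaching $d_0$ without having visited any level $e>d$ of $\D$ earlier
than time $t_e-K$ is $O^*(h)$.
\end{lemma}

\noindent\emph{Proof.}
Put $\varepsilon:=2d^2/r=O^*(h)$ and $s_0:=r/(4d)$. A permitted visit to $e>d$ at time
$k+s$, with $s\le s_0$, satisfies $r/e\ge r/d-s-2K$. Thus $e\le d+1+\varepsilon s$.

Let $V_s:=d+2+\varepsilon s-S_{k+s}$ and $\Lambda:=\min\{d_0,1/(4\varepsilon)\}$. Let
$\sigma$ be the exit time of $V$ from $[1,\Lambda]$. The event of the lemma implies that
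$\sigma>s_0$ or $V_\sigma>\Lambda$. Since $0\le V_\sigma\le\Lambda+2$, optional stopping
gives
$$
\EE V_\sigma=2+\varepsilon\,\EE\sigma,\qquad
\EE\sigma\le\EE V_\sigma^2\le(\Lambda+2)\,\EE V_\sigma .
$$
As $\varepsilon(\Lambda+2)\le1/2$, we get $\EE V_\sigma\le4$. The probability is therefore
at most $4(\Lambda+2)/s_0+4/\Lambda=O^*(h)$.\done

\begin{lemma}\label{two}
Fix $C_0\ge1$. Let $d<e$ belong to $\D$, and put $z=eh$ and $K=C_0(1+z)$. Let $E_{d,e}$
be the event that $T_a\ge t_a-K$ for all $a\in\D$, while $T_d\le t_d+K$ and
$T_e\le t_e+K$. Then
$$
\QQ(E_{d,e})=O\big(h^{9/2}(e-d)^{-3/2}\gamma(z)\big).
$$
\end{lemma}

\noindent\emph{Proof.}
By (\ref{high}), we may suppose that $z\le\log N$. Put $m:=e-d$. There are $O^*(1)$
possible values $k<j$ of $T_d$ and $T_e$, all less than $N$. Fix them, take $S_k=d$ by
symmetry, and cut the unconditioned path at times $k$ and $j$.

By (\ref{kern}), the first piece has probability $O(h^2\gamma(dh))$. The last piece must
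reach $\pm d_0$ and then be at $0$ at time $N$. By Lemma~\ref{escape} and (\ref{kern}), it
has probability $O^*(h^2)$. Since $\p(N,0)\asymp h$, it remains to bound the probability
of the middle piece by $O^*(h^{3/2}m^{-3/2}\gamma(mh))$.

If $S_j=-e$, this piece reaches $d_0$ and then makes a first passage over the distance
$d_0+e$. Its probability is $O^*(h^3\gamma(z))$, which suffices because $m\le z/h$.

Suppose that $S_j=e$. As $j-k\ge mr/(2e^2)$, we have
$\q(j-k,m)=O^*(h^{3/2}m^{-1/2}\gamma(mh))$. We need a further factor $O^*(1/m)$, so we may
assume that $x(m-1)/z^3>2K$. For $d<a<e$,
$$
t_a-\frac{(e-a)t_d+(a-d)t_e}{m}=\frac{r(a-d)(e-a)}{ade}\ge\frac{x(m-1)}{z^3}>2K .
$$
Hence, for each such $a$, the first passage to $+a$ occurs strictly after the time
$k+(a-d)(j-k)/m$. The $m$ passage durations between consecutive levels are exchangeable
given that their sum is $j-k$. At most one of their $m$ cyclic shifts has all its proper
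partial sums strictly above the chord (this is the classical argument of \cite{Sp}).
The conditional probability is thus at most $1/m$.\done

Let $\Theta$ be the uniform d.f. on $[-1,1]$. For $\mathbf s=(s_e)_{e\in\D}$, define
$$
\Pi_d(k,\mathbf s):=\EE_{\QQ}\Big[\one_{\{T_d=k\}}\prod_{e\ne d}\Theta(T_e-s_e)\Big].
$$
For $k<N$, the Markov property and symmetry give $\Pi_d(k,\mathbf s)=P^-P^+/\p(N,0)$, where
$$
P^-:=\EE\Big[\one_{\{T_d=k\}}\prod_{e<d}\Theta(T_e-s_e)\Big],\qquad
P^+:=\EE_{k,d}\Big[\one_{\{S_N=0\}}\prod_{e>d}\Theta(T_e-s_e)\Big].
$$
Let $k_d(r)$ be the integer of $[t_d-1,t_d+1)$ with the parity of $d$. Put
$\mathbf t(r):=(t_e(r))_{e\in\D}$ and
$$
\pi_d(r):=\Pi_d\big(k_d(r),\mathbf t(r)\big).
$$
For these arguments and $z=dh\le\log N$, the bounds on the first and last pieces in the
preceding proof read
\begin{equation}\label{sizes}
P^-=O(h^2\gamma(z)),\qquad P^+=O^*(h^2).
\end{equation}

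\begin{lemma}\label{reg}
For $d\in\D$ and $z=dh$, we have $\pi_d(r)=O(h^3\gamma(z))$ and
\begin{align}
\pi_d(r')-\pi_d(r)&=O(h^{9/2}\gamma(z))\qquad\text{for } r\le r'\le r+2d,\label{r1}\\
\pi_d(r+2d)-\pi_d(r)&=O(h^{5}\gamma(z)).\label{r2}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
By (\ref{high}), we may suppose that $z\le\log N$. We may also suppose that
$k:=k_d(r)\ge0$, since otherwise all the terms vanish. The first claim follows from
(\ref{sizes}).

\emph{Moving the thresholds.} Suppose that $k'-t_d$ and all the coordinates of
$\mathbf s-\mathbf t$ and $\mathbf s'-\mathbf t$ are $O(1+z)$. Change $\mathbf s$ into
$\mathbf s'$ one coordinate at a time. The change at $e$ alters the integrand of $\Pi_d$
by at most $|s_e-s_e'|$, and only on $E_{d\wedge e,d\vee e}$, for a suitable $C_0$.
By Lemma~\ref{two},
\begin{equation}\label{lip}
|\Pi_d(k',\mathbf s)-\Pi_d(k',\mathbf s')|\le Ch^{9/2}\sum_{e\ne d}
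\frac{|s_e-s_e'|}{|e-d|^{3/2}}\,\gamma\big((d\vee e)h\big).
\end{equation}

\emph{Translating time.} We claim that
\begin{equation}\label{shift}
\Pi_d(k-2,\mathbf t-2)-\Pi_d(k,\mathbf t)=O(h^5\gamma(z)).
\end{equation}
Decomposing at $T_{d_0}$, write $P^-=\sum_{j\ge0}\nu(j)a_j$, where
$0\le a_j\le\PP_{j,d_0}\{T_d=k\}$. Then
$\sum_ja_j\le\PP_{0,d_0}\{T_d\le N\}\le C\gamma(z)$. The translation replaces $\nu(j)$ by
$\nu(j-2)$. By (\ref{nu}), it changes $P^-$ by $O(h^4\gamma(z))$.

In $P^+$, the translation amounts to replacing the terminal time $N$ by $N+2$. Levels not
reached by time $N$ contribute a factor $1$. Decompose at the last visit to $\pm d_0$
before the terminal time, and reverse the remaining piece. This gives
$$
P^+=\frac12\sum_{j\ge k}b_j\,\nu(N-j),\qquad
b_j:=\EE_{k,d}\Big[\one_{\{|S_j|=d_0\}}\prod_{e>d,\ T_e\le j}\Theta(T_e-t_e)\Big],
$$
and the same formula with $N+2$ in place of $N$. In $N+2$ steps, a walk visits $\pm d_0$
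on average $O(1/h)$ times. Hence $\sum_{j\le N+2}b_j=O^*(1)$ by Lemma~\ref{escape}, and
$P^+$ changes by $O^*(h^4)$. Together with (\ref{sizes}), this proves (\ref{shift}).

\emph{Conclusion.} For $r\le r'\le r+2d$, we have $k_d(r')\in\{k,k-2\}$ and
$|t_e(r')-t_e(r)|\le2d/e\le Cz$. So (\ref{r1}) follows from (\ref{lip}) and (\ref{shift}).
For $r'=r+2d$, we have $k_d(r')=k-2$ and
$$
t_e(r')-(t_e(r)-2)=2(e-d)/e=O(h|e-d|).
$$
The right-hand side of (\ref{lip}) is then at most
$Ch^{11/2}\sum_{e\ne d}|e-d|^{-1/2}\gamma((d\vee e)h)=O(h^5\gamma(z))$, which gives
(\ref{r2}).\done

To identify $\pi_d$, we evaluate solutions of the heat equation along the walk. This is a
standard device in corrected diffusion approximations; compare \cite{Ke}.

\begin{lemma}\label{ident}
We have $|w(x,z)|+|\partial_zw(x,z)|\le C\gamma(z)$ for $z>0$. For $d\in\D$ and $z=dh$,
$$
\pi_d(r)=h^3w(x,z)+O(h^{7/2}\gamma(z)).
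$$
\end{lemma}

\noindent\emph{Proof.}
\emph{Regularity.} Let $\mathcal O:=\{(t,y):-1<t<1,\ |y|<x/(1-t)\}$, and set $\Psi_0:=0$
and $\varphi_0:=0$ for $t\le0$. The functions $U_0:=\Gamma_t(y)-\Psi_0$ and
$U_1:=\Gamma_{1-t}(y)-\Psi_1$ solve the forward and the backward heat equation in
$\mathcal O$, respectively. They are averages of their smooth lateral boundary values at
earlier, respectively later, times. Hence $U_0=O(1)$ and $U_1=O(e^{-c/(1-t)^2})$.

In a box of width $c(1-t)^2$ and duration $c^2(1-t)^4$, rescaled to unit size, the lateral
boundary has bounded derivatives of every order. The local Schauder estimates
\cite[Chapter IV]{LSU} bound each derivative of a solution, on a smaller box and up to the
boundary, by its supremum and finitely many derivatives of its boundary values. So each
derivative of $U_0$ is $O((1-t)^{-C})$, and each derivative of $U_1$ is
$O(e^{-c/(1-t)^2})$. This proves the first assertion.

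Extend $U_0$ and $U_1$ to all real $y$ by a higher order reflection and a cutoff, keeping
these bounds up to order four. Set $U_1:=0$ for $t\ge1$. This also extends $\Psi_0$ and
$\Psi_1$.

\emph{Comparison with the walk.} We may suppose that $z\le\log N$. Attach to the lattice
point $(j,y)$ the scaled point $[j,y]:=((j-1)h^2,hy)$. Then $[t_d,d]=(t,z)$ with
$t=1-x/z$, which lies on the boundary curve. Put $k:=k_d(r)$. If $k<d$, then $\pi_d(r)=0$
and $t\le zh$, so that $\varphi_0(t)=O^*(h)$ and the claim holds. Suppose that $k\ge d$.
We show that
\begin{equation}\label{pm}
P^-=2h^2\varphi_0(t)+O^*(h^{5/2}),\qquad P^+=2h^2\varphi_1(t)+O^*(h^{5/2}).
\end{equation}
By averaging, it suffices to do this with each $\Theta(T_e-t_e)$ replaced by
$\one_{\{T_e\ge s_e\}}$, where $|s_e-t_e|\le1$.

For $P^+$, call $(j,\pm e)$ forbidden if $e>d$, $e\in\D$ and $j<s_e$. Run the walk forward
from $(k,d)$ until time $N+1$. For $P^-$, call $(j,\pm e)$ forbidden if $j\ge1$ and either
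$e=d$, or $e<d$, $e\in\D$ and $j<s_e$. Run the walk backward from $(k-1,d-1)$ until time
$0$. In each case, let $(\tau,\xi)$ be the first forbidden point met. Functions of
$(\tau,\xi)$ are taken to be zero if there is none. Then
$$
P^+=\p(N-k,d)-\EE\,\p(N-\tau,\xi),\qquad P^-=\p(k-1,d-1)-\EE\,\p(\tau,\xi).
$$
In the second formula, the two signs of $S_k$ compensate for the probability $1/2$ of
the last step.

All the levels in these formulas exceed $d_0$ in absolute value. By (\ref{lclt}), each $\p$
may be replaced by $2h$ times the corresponding Gaussian kernel at the scaled point, with
error $O(h^3)$. Before it is stopped, the scaled walk stays within $O(h^2)$ of
$\mathcal O$. By Taylor's formula, $U_1$ along the forward walk and $U_0$ along the
backward walk have drift $O^*(h^4)$ per step. Both vanish at the final time. Optional
stopping yields
\begin{align*}
P^+&=2h\big(\Psi_1[k,d]-\EE\,\Psi_1[\tau,\xi]\big)+O^*(h^3),\\
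P^-&=2h\big(\Psi_0[k-1,d-1]-\EE\,\Psi_0[\tau,\xi]\big)+O^*(h^3).
\end{align*}
Here $\Psi_1[k,d]=O(h^2)$ and $\Psi_0[k-1,d-1]=h\varphi_0(t)+O^*(h^2)$. The point
$[\tau,\xi]$ is within $O(h)$ of the lateral boundary, so $\Psi_i[\tau,\xi]=O^*(h)$ always.

Let $\sigma$ be the number of steps that the walk takes to rise one level above its
starting point, and let $\ell:=\min\{d_0,r/(2d^2)\}$. By (\ref{kern}),
$$
\PP\{\sigma>\ell\}=O^*(h^{1/2}),\qquad \EE[\sigma;\,\sigma\le\ell]=O(h^{-1/2}).
$$
On $\{\sigma\le\ell\}$, the walk is stopped exactly at step $\sigma$. On that event,
$\Psi_1[\tau,\xi]=-h\varphi_1(t)+O(\sigma h^2)$ in the forward case, and
$\Psi_0[\tau,\xi]=O^*(\sigma h^2)$ in the backward case. This proves (\ref{pm}).

Finally, $P^-=O(h^2\gamma(z))$ and $\varphi_1(t)=O(\gamma(z))$. Hence
$P^-P^+=4h^4\varphi_0(t)\varphi_1(t)+O(h^{9/2}\gamma(z))$. Divide by
$\p(N,0)=2h(2\pi)^{-1/2}(1+O(h^2))$.\done

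\subsection{Proof of Theorem~\ref{rep}}

Put $\alpha_d:=\one_{\{T_d\ge t_d\}}$, $\beta_d:=\Theta(T_d-t_d)$ and
$\widehat H(r):=\EE_{\QQ}\prod_d\beta_d$. The function $\widehat H$ is Lipschitz, with
$\widehat H'(r)=\sum_d\pi_d(r)/(2d)$ almost everywhere. Since $T_d\equiv d\pmod2$ and $N$
is even,
$$
\alpha_d-\beta_d=-\one_{\{T_d=k_d(r)\}}\,\psi_d(r),\qquad
\psi_d(r):=\psi\Big(\frac r{2d}+\frac{d-1}2\Big).
$$
Telescoping twice gives
$$
\prod_d\alpha_d=\prod_d\beta_d+\sum_d(\alpha_d-\beta_d)\prod_{e\ne d}\beta_e
+\sum_{d<e}(\alpha_d-\beta_d)(\alpha_e-\beta_e)\prod_{a<d}\alpha_a
\prod_{a>d,\,a\ne e}\beta_a .
$$
The $(d,e)$ term is bounded in absolute value by the indicator of $E_{d,e}$. By
(\ref{bridge}) and Lemma~\ref{two},
\begin{equation}\label{tele}
H_n(x)=\widehat H(r)-\sum_d\pi_d(r)\psi_d(r)+O(h^{7/2}).
\end{equation}
For $x\in J$, set $w_{n,d}:=0$ if $d\notin\D$, and otherwise
$$
w_{n,d}(x):=\frac{h^{-3}}{2d}\int_{-d}^d\pi_d(r+s)\,ds .
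$$
Define also
$$
G_n(x):=\widehat H(r)+\sum_{d\in\D}\frac1{4d^2}
\int_0^d(d-s)\big(\pi_d(r+s)-\pi_d(r-s)\big)\,ds .
$$
Differentiation gives $G_n'=\sum_dw_{n,d}/(2d)$. By (\ref{r1}),
$$
G_n(x)=\widehat H(r)+O(h^{7/2}),\qquad h^3w_{n,d}(x)=\pi_d(r)+O(h^{9/2}\gamma(dh)).
$$
Inserted in (\ref{tele}), these estimates give (\ref{rep1}). By (\ref{r2}),
$$
w_{n,d}'(x)=\frac{h^{-6}}{2d}\big(\pi_d(r+d)-\pi_d(r-d)\big)=O(\gamma(dh)).
$$
The rest of (\ref{rep2}) follows from Lemmas~\ref{reg} and \ref{ident}.\done

\subsection{Proof of Corollary~\ref{llt}}

Apply Theorem~\ref{rep} on a slightly larger interval and take the jump of (\ref{rep1})
at $x$. Since $r$ has $O(N^\varepsilon)$ divisors, (\ref{rep2}) gives (\ref{llt1}).

Letting $dh\to z$ in (\ref{rep2}), we see that $w(\cdot,z)$ is Lipschitz on $J$ with
constant $C\gamma(z)$. Also, $G_n'(x)\to\int_0^\infty w(x,z)\,dz/(2z)$ uniformly on $J$.
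Since $H_n-G_n=O(h^2)$ and $H_n\to H$ weakly, this limit is the density of $H$.\done

\subsection{Proof of Theorem~\ref{coupling}}

Put $L:=\log\log N$, and let $\mathcal P$ be the set of primes in $(\log N,N^{1/L}]$.
Let $\Omega(m)$ be the number of prime factors of $m$ \emph{that belong to $\mathcal P$},
counted with multiplicity. By Mertens' theorem,
$\sum_{p\in\mathcal P}1/p=L-2\log L+O(1)$. We need a uniform bivariate form of the
Erd\H os--Kac theorem \cite{EK}. Its proof is the moment argument of \cite{Bi}.

\begin{lemma}\label{ek}
Let $j$ be uniform on a set of at least $N^{1/4}$ consecutive integers. Let
$m_i=a_ij+b_i$, $i=1,2$, be positive on this set, with integer coefficients and
$1\le a_i\le N$. Suppose that no prime of $\mathcal P$ divides $a_1b_2-a_2b_1$. Then
the r.v.'s $(\Omega(m_i)-L)/\sqrt L$ converge jointly in law to two independent standard
normal r.v.'s, uniformly in all these data.
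\end{lemma}

\noindent\emph{Proof.}
Let $p\in\mathcal P$. If $p\mid a_i$, then $p$ never divides $m_i$. Such primes have
reciprocal sum $O(1/L)$. If $p\nmid a_i$, then $p\mid m_i$ for exactly one class of $j$
modulo $p$. No $p\in\mathcal P$ divides both $m_1$ and $m_2$. Multiplicities may be ignored,
because $\sum_{p\in\mathcal P}(p^{-2}+N^{-1/4})\to0$.

Compare with the model in which the residues of $j$ modulo the primes of $\mathcal P$ are
independent and uniform. By the Chinese remainder theorem, the joint moments of order $u$
of the two counts differ by $O(N^{u/L-1/4})$. This tends to zero even after multiplication
by any power of $L$. In the model, the pair of counts is a sum of independent bounded
vectors. Its means and variances are $L+O(\log L)$, and its covariance is $O(1)$. Its
normalized moments therefore converge to the Gaussian ones.\done

We also use two mean value bounds:
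\begin{equation}\label{means}
\sum_{m\le Y}2^{\Omega(m)}\le CY\log N,\qquad
\sum_{m\le Y}2^{-\Omega(m)}\le\frac{CLY}{\sqrt{\log 2Y}}\qquad(1\le Y\le N^2).
\end{equation}
For the first, write $2^\Omega$ as a convolution with the constant function $1$, which
bounds the sum by $Y\prod_{p\in\mathcal P}(1+1/(p-2))$. The second follows from Mertens'
theorem and the bound $\sum_{m\le Y}f(m)\le CY\exp\sum_{p\le Y}(f(p)-1)/p$, valid for
multiplicative $f$ with values in $[0,1]$ \cite[Chapter 0]{HT}.

Let $\delta_n$ be the argument of $\mathcal C_n$ in the theorem, fix $\mu\in\mathbb R$, and
put
$$
R:=\lfloor h^{-3}\delta_n\rfloor=\big\lfloor2^{2L+\lambda\sqrt{2L}}/\log N\big\rfloor,
\qquad \kappa:=2L+\mu\sqrt{2L}.
$$
Then $R\to\infty$, and $R\le\log N$ for large $n$.

\begin{lemma}\label{short}
For every $\mu$, we have $\PP\{\Sn\in J,\ \Omega(M_n)\le\kappa\}\to\Phi(\mu)\int_JH'$.
If $\mu<\lambda$, then
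$$
\rho_n(x):=\frac1{Rh^3}\,\PP\{x<\Sn\le x+Rh^3,\ \Omega(M_n)\le\kappa\}
$$
converges to $\Phi(\mu)H'(x)$ in $L^1(J)$.
\end{lemma}

\noindent\emph{Proof.}
\emph{Reduction.} Both assertions are stable under small perturbations, in total
variation, of the law of $M_n$. The remainders in (\ref{llt1}) have sum $o(1)$ over
$h^{-3}J$. Replacing $w$ by $\widetilde w$ in (\ref{llt1}) costs at most
$C\sum_dd^{-1}\sup_x|w-\widetilde w|(x,dh)$. We know that $w$ is Lipschitz in $x$ with
constant $C\gamma(z)$, and is $O(\gamma(z))$. After subdividing $J$, we may thus replace
$w(x,z)$ by a continuous function $v(z)\ge0$ with compact support in $(0,\infty)$, and
$H'$ by $I:=\int v(z)\,dz/(2z)$.

Let $r$ now be uniform on the integers of $h^{-3}J$, and set
$$
f(r):=\one_{\{\Omega(r)\le\kappa\}}\sum_dv(dh)\one_{\A_d}(r),\qquad
\bar f(r):=\frac1R\sum_{s=1}^Rf(r+s).
$$
As $f=O(N^\varepsilon)$, effects within distance $R$ of the endpoints are negligible. It
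suffices to prove that $\EE f\to I\Phi(\mu)$, and that $\EE\bar f^2\to I^2\Phi(\mu)^2$ if
$\mu<\lambda$.

\emph{The mean.} Put $\phi_d:=\Phi\big((\kappa-\Omega(d)-L)/\sqrt L\big)$. Given
$r\in\A_d$, the quotient $r/d$ is uniform on a long progression of difference $2$.
Lemma~\ref{ek}, used for one marginal, gives
$$
\EE f=\sum_d\frac{v(dh)}{2d}\,\phi_d+o(1).
$$
Apply the same lemma to $d$, on intervals of length a small multiple of $1/h$. The sum
tends to $I\,\EE\Phi(\sqrt2\mu-\mathcal N)=I\Phi(\mu)$, where $\mathcal N$ is standard normal.

\emph{Distinct integers.} We have
\begin{equation}\label{second}
\EE\bar f^2=\frac{\EE f^2}R+\sum_{s=1}^{R-1}\frac{2(R-s)}{R^2}\,\EE[f(r)f(r+s)]+o(1).
\end{equation}
Fix $d,e\asymp1/h$ and put $g:=\gcd(d,e)$. The conditions $r\in\A_d$ and $r+s\in\A_e$ are
compatible exactly when $s\equiv e(e+1)-d(d+1)\pmod{2g}$. Such an $s$ is a multiple of
$g$, and then $r$ lies in one class modulo $2de/g$. On that class,
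$$
r/d=(2e/g)j+b_1,\qquad (r+s)/e=(2d/g)j+b_2,
$$
where $j$ runs over at least $c/h$ consecutive integers. The determinant of these two
forms is $2s/g$. It has no prime factor in $\mathcal P$, since $1\le s\le\log N$.
By Lemma~\ref{ek}, the pair $(d,e)$ contributes
$$
2g\,\frac{v(dh)v(eh)}{4de}\,\big(\phi_d\phi_e+o(1)\big)
$$
to $\EE[f(r)f(r+s)]$, uniformly. The sum of $2g\cdot2(R-s)/R^2$ over the compatible $s$ is
$1+O(g/R)$ if $g<R$, and is $0$ otherwise. The proportion of pairs with $g>\sqrt R$ is
$O(R^{-1/2})$. So the sum over $s$ in (\ref{second}) equals $(\EE f)^2+o(1)$.

\emph{Equal integers.} Following a standard method for close divisors \cite{HT}, we
bound $\one_{\{\Omega(r)\le\kappa\}}$ by $2^{\kappa-\Omega(r)}$. Choose $Y\asymp1/h$ such that
$v(dh)=0$ for $d>Y$. If $d$ and $e$ both divide $r$, write $d=ga$, $e=gb$ and $r=gabm$.
Then
$$
\EE f^2\le C2^\kappa h^3\sum_{g\le Y}\ \sum_{a,b\asymp Y/g}2^{-\Omega(gab)}
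\sum_{m\le Ch^{-3}/(gab)}2^{-\Omega(m)} .
$$
The range of $m$ has length at least $c/h$. Apply (\ref{means}) to $m$, to $a$ and $b$,
and then to $g$ in each of the $i_0\asymp\log N$ dyadic blocks of $[1,Y]$:
$$
\EE f^2\le\frac{C2^\kappa L^3}{\sqrt{\log N}}\sum_{g\le Y}\frac{2^{-\Omega(g)}}{g\log(2Y/g)}
\le\frac{C2^\kappa L^4}{\sqrt{\log N}}\sum_{i=1}^{i_0}\frac1{\sqrt i\,(i_0+1-i)}
\le\frac{C2^\kappa L^5}{\log N}.
$$
Hence $\EE f^2/R\le CL^52^{(\mu-\lambda)\sqrt{2L}}$, which tends to $0$ if $\mu<\lambda$.\done

We can now prove the theorem. First take $\mu<\lambda$. Let $V$ be uniform on $[0,1]$ and
independent of $\Sn$. The r.v. $\Sn-Rh^3V$ is within $\delta_n$ of $\Sn$, and its density is
at least $\rho_n$. A maximal coupling of this r.v. with the law $H$ gives
$$
\mathcal C_n(\delta_n)\ge\int_J\min(\rho_n,H')\longrightarrow\Phi(\mu)\int_JH' .
$$

Next take $\mu>\lambda$. Let $B_n$ be the set of points of $J$ within $\delta_n$ of some
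$rh^3$, where $r$ is a positive integer with $\Omega(r)>\kappa$. By (\ref{means}), its
Lebesgue measure is at most
$$
C\delta_nh^{-3}\,2^{-\kappa}\log N=C\,2^{(\lambda-\mu)\sqrt{2L}}\longrightarrow0 .
$$
For every coupling,
$$
\PP\{|\Sn-Z|\le\delta_n\}\le\PP\{\Sn\in J,\ \Omega(M_n)\le\kappa\}+\PP\{Z\in B_n\}
+\PP\{\Sn\notin J\}+\PP\{Z\notin J\}.
$$
By Lemma~\ref{short}, $\limsup\mathcal C_n(\delta_n)\le\Phi(\mu)+2(1-\int_JH')$. In both
bounds, let $J$ increase to $(0,\infty)$ and let $\mu\to\lambda$.\done

\subsection{Proof of Corollary~\ref{rates}}

Under (\ref{crit}), Theorem~\ref{coupling} gives $\mathcal C_n(\delta_n)\to1$. For each $n$,
use auxiliary randomness to draw $Z_n$ given $\Sn$ from a coupling that is optimal up to
$1/n$. Then draw the two bridges from their conditional law given
$\sup_t|\mathbb B^*_{n,n}(t)|=Z_n$.

If (\ref{crit}) fails, the ratio in it is bounded above along a subsequence. There is then
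a finite $\lambda$ such that, for every constant $C$, we have
$\limsup\mathcal C_n(C\delta_n)\le\Phi(\lambda)<1$ along this subsequence. This excludes the
rate $O_\PP(\delta_n)$.\done

\subsection{Proof of Theorem~\ref{smooth}}

\emph{A mean square estimate.} Let again $r=xh^{-3}$. Let $\chi$ be either $\psi$ or its
periodic primitive of mean zero. Then $\chi(u)=\sum_{j\ne0}c_j\exp(2\pi\mathrm iju)$ almost
everywhere, with $|c_j|\le1/|j|$ and bounded symmetric partial sums. Let $v_d$, $d\in\D$, be
real Lipschitz functions with $|v_d|+|v_d'|\le C\gamma(dh)$, and put $v_d:=0$ for
$d\notin\D$. Consider
$$
\Delta[\chi,v](x):=\sum_dv_d(x)\,\chi\Big(\frac r{2d}+\frac{d-1}2\Big).
$$
Expand $\|\Delta[\chi,v]\|^2$ as a sum over pairs $(j,d)$ and $(l,e)$. Put $a:=je$ and
$b:=ld$. If $a\ne b$, one integration by parts bounds the corresponding term by
$$
\frac{C\gamma(dh)\gamma(eh)}{|jl|}\cdot\frac{h^3de}{|a-b|}\le\frac{C}{h\,|ab|\,|a-b|}.
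$$
Each pair $(a,b)$ occurs $O(|ab|^\varepsilon)$ times, and $|a|,|b|\ge d_0$. These terms
therefore have sum at most $Ch^{-1}\sum_{b\ge d_0}b^{-2+3\varepsilon}=o(1/h)$.

Group the remaining terms according to the reduced fraction $\alpha/\beta=j/d=l/e$. When
$j=g\alpha$ and $d=g\beta$, we have $(-1)^{j(d-1)}=(-1)^{g(\beta-1)}$. Thus
\begin{equation}\label{ms}
\|\Delta[\chi,v]\|^2=\int_J\sum_{\beta\ge1}\ \sum_{\substack{\alpha\ne0\\ \gcd(\alpha,\beta)=1}}
\Big|\sum_{g\ge1}(-1)^{g(\beta-1)}c_{g\alpha}\,v_{g\beta}(x)\Big|^2dx+o(1/h).
\end{equation}
Since $v_{g\beta}=0$ unless $g\ge d_0/\beta$,
\begin{equation}\label{dom}
\sum_{g\ge1}\frac{|v_{g\beta}|}g\le C\beta h\sum_{g\ge1}\gamma(g\beta h)\le C\gamma(\beta h).
\end{equation}
It follows that $\|\Delta[\chi,v]\|^2=O(1/h)$.

\emph{The constant.} Let $\Delta:=\Delta[\psi,(w_{n,d})_d]$, so that
$c_j=-1/(2\pi\mathrm ij)$. The argument of (\ref{dom}) shows that $W_\pm(x,z)$ is
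$O(\gamma(z))$ and continuous for $z>0$. Together with (\ref{rep2}), it also gives
$$
\sum_{g\ge1}\frac{(\pm1)^g}g\,w_{n,g\beta}(x)=W_\pm(x,\beta h)+O(h^{1/2}\gamma(\beta h)).
$$
The sign in (\ref{ms}) is $+$ for odd $\beta$ and $-$ for even $\beta$. Moreover,
$$
\sum_{\substack{\alpha\ne0\\ \gcd(\alpha,\beta)=1}}\frac1{4\pi^2\alpha^2}
=\frac{\varrho(\beta)}{12},\qquad \varrho(\beta):=\prod_{p\mid\beta}(1-p^{-2}).
$$
Expanding the product shows that $\sum_{\beta\le Y}\varrho(\beta)\sim Y/\zeta(3)$, and that
the odd $\beta$ carry asymptotically $4/7$ of this sum. By (\ref{ms}) and dominated
convergence, $h\|\Delta\|^2\to\Sigma_J^2$. As $H_n-G_n=-h^3\Delta+O(h^{7/2})$, the first
assertion follows.

\emph{Optimality.} Put $\eta:=G_n-\widetilde G_n$. Then
$H_n-\widetilde G_n=\eta-h^3\Delta+O(h^{7/2})$ and $\|\eta''\|=o(h^{-3/2})$. By the triangle
inequality, we need only consider those $n$ for which $\|\eta\|\le3\Sigma_Jh^{5/2}$. The
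interpolation inequalities on $J$ then give
\begin{align*}
\|\eta'\|&\le C\big(\|\eta\|+\|\eta\|^{1/2}\|\eta''\|^{1/2}\big)=o(h^{1/2}),\\
\sup\nolimits_J|\eta|&\le C\big(\|\eta\|+\|\eta\|^{1/2}\|\eta'\|^{1/2}\big)=O(h^{3/2}).
\end{align*}
Let $\chi$ be the primitive of $\psi$, and let
$\Delta_1:=2h^2\Delta[\chi,(dh\,w_{n,d})_d]$. We have $\|\Delta_1\|=O(h^{3/2})$ by the mean
square estimate. Directly from (\ref{rep2}), $\sup_J|\Delta_1|=O(h)$ and
$\Delta_1'=\Delta+O(h)$. Integration by parts now gives $\int_J\eta\Delta=o(h^2)$. Therefore
$$
\|\eta-h^3\Delta\|^2\ge h^6\|\Delta\|^2-2h^3\int_J\eta\Delta=h^5\big(\Sigma_J^2+o(1)\big),
$$
which is the second assertion.\done

\subsection{Proof of Corollary~\ref{unif}}

Let $(k,l)$ be an exponent pair. By Lemma~4.3 of \cite{GK}, for $y>0$, real $b$ and any
interval $I\subset[D,2D]$,
$$
\sum_{d\in I}\psi(y/d+b)=O\big(y^{k/(k+1)}D^{(l-k)/(k+1)}+D^2/y\big).
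$$
The sum of $\psi_d(r)$ over the even $d$ of an interval has this form, with
$y\asymp h^{-3}$. The sum over the odd $d$ is a difference of two such sums. Replacing
$w_{n,d}(x)$ by $w(x,dh)$ in (\ref{rep1}) costs $O(h^{5/2})$. Partial summation on dyadic
blocks, with the first assertion of Lemma~\ref{ident}, then gives
$$
\sup_J|H_n-G_n|=O\big(h^{3-(2k+l)/(k+1)}+h^{5/2}\big).
$$
Van der Corput's pair $(1/6,2/3)$ yields $O(h^{15/7})$. The conjectured pairs
$(\varepsilon,1/2+\varepsilon)$ yield $O(h^{5/2-3\varepsilon})$.\done

\end{document}
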